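\documentclass{article}
\usepackage{natbib,amsthm,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Global Consistency of the LASSO-Penalized BIC for High-Dimensional Mixture Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO-penalized BIC (LPBIC) was proposed for choosing among mixtures of factor analyzers when the dimension $p$ far exceeds the sample size $n$. Its consistency theorem concerns only a shrinking neighbourhood of the true parameter, and only polynomial $p$. We prove a global theorem. The data come from $G_0$ overlapping components with sparse means and an unknown common factor covariance. The LPBIC is maximized over all eight parsimonious covariance structures, with bounded means and at most $\bar G$ components. It recovers the number of components, the number of factors, the covariance structure and every zero of the means when
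\[
(\log p/n)^{1+1/(4r)}\lesssim\lambda_n\lesssim\log n/n,\qquad r=\lfloor\bar G/G_0\rfloor .
\]
Both bounds on the tuning parameter are sharp up to constants, so the criterion reaches its limit at $\log p\asymp n^{1/(4r+1)}(\log n)^{4r/(4r+1)}$. After one term of the criterion is changed, consistency holds throughout the range $\log p=o(n)$.
\end{abstract}

\section{Introduction}\label{se:intro}

A mixture of factor analyzers assigns to observations $x_1,\dots,x_n\in\R^p$ the log-likelihood
\[
\ell(\vt)=\sum_{i=1}^n\log\sum_{g=1}^G\pi_g\,\phi(x_i\mid\mu_g,\Sigma_g),\qquad \Sigma_g=\Lambda_g\Lambda_g'+\Psi_g .
\]
Here $\phi$ is the Gaussian density, $\Lambda_g$ is a $p\times q$ loading matrix and $\Psi_g$ is diagonal. Each of the constraints $\Lambda_g=\Lambda$, $\Psi_g=\Psi$ and $\Psi_g=\psi_gI$ may be imposed (C) or not (U). This gives the eight parsimonious Gaussian mixture models (PGMMs) of \citet{mm08}. With sparse means, as in \citet{ps07}, four things have to be selected: $G$, $q$, the covariance structure, and the zeros of the means.

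\citet{bm12} introduced the LPBIC for this task. Their theorem takes $p=O(n^\alpha)$ and $\lambda_n=o(\log n/n)$. It asserts that a maximizer of the LPBIC within distance $O(n^\kappa)$ of the true parameter has the correct zeros, provided $\kappa<\min\{0,(\alpha-1)/2\}$. Thus the whole parameter, including its order-$p$ covariance entries, is located in advance up to a vanishing Euclidean error. The case of unknown $G$ is only sketched. Moreover, the assertion requires a lower bound on $\lambda_n$ (Section~\ref{se:lambda}). The theorem for the later adaptive criterion \citep{bm14} is also local, and takes $G$ to be known or separately estimated.

In fixed dimension, order selection by penalized likelihood has been justified by \citet{ke00}, \citet{gv13} and \citet{nn25}. \citet{kh26} recover the zeros of an overspecified mixture of regressions. In growing dimension, \citet{ma11} give an oracle inequality for the fitted density, and \citet{va17} find the limits of detection and variable selection for two components. \citet{do23} obtain minimax estimation rates for known covariance and means in a bounded ball. \citet{ph26} obtain sparsity-dependent rates for the overfitted $\ell_1$-penalized likelihood. They allow growing sparsity, but assume a known covariance and fitted weights bounded below, and they do not select the order. \citet{gn26} study order estimation for identity covariance. The spectral method of \citet{qi26} counts components in any dimension, under a separation that grows with $\sqrt{p/n}$. Under factor covariance, \citet{bn02} select the number of factors without a mixture, and \citet{ta24} study spectral clustering.

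We know of no earlier result that makes all four selections consistently when $p\gg n$ and the components overlap. We prove such a result for the LPBIC, and determine for which tuning parameters it holds. The main difficulty is one of scale. The unknown covariance makes the maximized log-likelihood exceed $\ell$ at the truth by an amount of order $p$, whereas a superfluous component may cost only $\log n$. We deal with this by comparing each candidate with a correct model built from that candidate's own nuisance parameters.

Section~\ref{se:method} defines the selection rule, and Section~\ref{se:asymp} states the results. Section~\ref{se:disc} discusses their scope. The proofs are in the appendices.

\section{Method}\label{se:method}

Fix integers $\bar G,\bar q$ and constants $B>0$ and $0<\psi_-<\psi_+$. A \emph{candidate} $\vt$ consists of a PGMM structure, numbers $1\le G\le\bar G$ and $0\le q\le\bar q$, and parameter values with
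\[
\pi_g>0,\qquad |\mu_g|\le B,\qquad \psi_-I\preceq\Psi_g\preceq\psi_+I,
\]
where $|\cdot|$ is the Euclidean norm. The loadings are unrestricted. Weights may be arbitrarily small, and means may be dense or may coincide. When $G=1$ or $q=0$, structures that describe the same family are identified.

Let $N$ be the number of non-zero $\mu_{gj}$. Only the means are penalized towards zero, so all covariance parameters are counted:
\[
\tilde\rho=G-1+N+\rho_\Lambda+\rho_\Psi .
\]
Here $\rho_\Lambda$ is $pq-q(q-1)/2$ for each free loading matrix, and $\rho_\Psi\in\{1,G,p,Gp\}$ according to the structure. The criterion of \citet{bm12} is
\begin{equation}\label{eq:crit}
\text{LPBIC}(\vt)=2\ell(\vt)-\tilde\rho\log n-\pen(\vt),
\end{equation}
where, for a tuning parameter $\lambda_n\ge0$,
\begin{equation}\label{eq:pen}
\pen(\vt)=\frac{2n\lambda_n}{G}\sum_{g,j:\,\mu_{gj}\ne0}\left[|\mu_{gj}|+\frac{v_{gj}}{|\mu_{gj}|}-\sign(\mu_{gj})\right],
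\qquad v_{gj}=\big(I(\mu_g)^{-1}\big)_{jj}.
\end{equation}

The matrix $I(\mu_g)$ is the unit information, for which no formula is given in that paper. Our results hold for both of the usual meanings. The first is the complete-data information of one observation, $\pi_g\Sigma_g^{-1}$. The second is the Fisher information of one observation,
\[
\E_\vt\big[\tau_g^2\,\Sigma_g^{-1}(x-\mu_g)(x-\mu_g)'\Sigma_g^{-1}\big],
\]
where $\tau_g$ is the posterior probability of component $g$. The second matrix is at most $\pi_g\Sigma_g^{-1}$, because $\tau_g^2\le\tau_g$. It is at least $\pi_g^2\Sigma_g^{-1}/2$, by Jensen's inequality applied to $\tau_g|a'\Sigma_g^{-1}(x-\mu_g)|$ for each vector $a$. In either case,
\begin{equation}\label{eq:v}
(\Sigma_g)_{jj}/\pi_g\le v_{gj}\le2(\Sigma_g)_{jj}/\pi_g^2 .
\end{equation}

As in the original theorem, the LPBIC is maximized as a function of $\vt$. Its supremum is finite but need not be attained. We therefore call a candidate a \emph{maximizer} if its value is within $1$ of the supremum over all candidates.

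The term $v_{gj}/|\mu_{gj}|$ diverges at zero. It is a reciprocal LASSO penalty in the sense of \citet{sl15}, who used such penalties for selection in regression; the nonlocal priors of \citet{jr12} are related. This is the term that excludes irrelevant variables when $p$ is very large.

\section{Asymptotic Properties}\label{se:asymp}

\subsection{Properties}

The observations are independent draws from a mixture $\vt_0$ that satisfies the following assumptions.
\begin{enumerate}[I]
\item There are $G_0<\bar G$ components, with positive weights and distinct means of norm less than $B$. The means vanish outside an unknown set of $s$ variables, labelled $S_0=\{1,\dots,s\}$. The numbers $G_0$ and $s$, the weights, and the means and noise variances on $S_0$ do not depend on $n$.
\item The structure is CCU, with covariance $\Lambda_0\Lambda_0'+\Psi_0$ and a fixed number $q_0\le\bar q$ of factors. The rows of $\Lambda_0$ are uniformly bounded, and the $\psi_{0j}$ lie in a fixed compact subset of $(\psi_-,\psi_+)$. For some $c_0>0$,
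\[
\Lambda_0'\Lambda_0\succeq c_0pI,\qquad\min_t\sum_{j=1}^p(\psi_{0j}-t)^2\ge c_0p .
\]
\item $p\ge n\log n$ and $\delta_n:=(\log p)/n\to0$.
\end{enumerate}
Assumption II says that the factors are pervasive and the noise is not isotropic; $q_0=0$ is allowed. Under Assumption I the components overlap, so their labels cannot be recovered consistently.

A candidate is \emph{correct} if it has structure CCU, $G=G_0$, $q=q_0$ and, after relabelling, $\mu_{gj}=0$ exactly when $\mu_{0gj}=0$. Let $N_0$ be the true value of $N$, and put
\[
r=\lfloor\bar G/G_0\rfloor .
\]

\begin{theorem}\label{th:main}
Under Assumptions I--III there are constants $C_1,c_1>0$ such that, whenever
\begin{equation}\label{eq:window}
C_1\left(\frac{\log p}{n}\right)^{1+1/(4r)}\le\lambda_n\le c_1\frac{\log n}{n},
\end{equation}
the following hold.

\smallskip\noindent\textbf{\upshape Part a.} With probability tending to one, every maximizer of the LPBIC is correct.

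\smallskip\noindent\textbf{\upshape Part b.} After relabelling, any maximizer $\hat\vt$ satisfies
\begin{gather*}
\max_g\big(|\hat\pi_g-\pi_{0g}|+|\hat\mu_g-\mu_{0g}|\big)=O_P(n^{-1/2}+\lambda_n^{1/2}),\\
p^{-1}\|\hat\Psi-\Psi_0\|_F^2=O_P(n^{-1}),\qquad p^{-1}\|\hat\Lambda\hat\Lambda'-\Lambda_0\Lambda_0'\|_F=o_P(1).
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. The choice $\lambda_n=1/n$ involves no unknown quantity, and satisfies \eqref{eq:window} for large $n$ whenever $\log p=o(n^{1/(4r+1)})$. It therefore gives exact selection and root-$n$ estimates of the weights and means for every polynomial $p$ satisfying Assumption III, and well beyond.

\subsection{Choice of $\lambda_n$}\label{se:lambda}

Neither side of \eqref{eq:window} can be improved in general.

\begin{theorem}\label{th:sharp}
Under Assumptions I--III there are constants $\alpha_0,c_2,C_2>0$ with the following properties.

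\smallskip\noindent\textbf{\upshape Part a.} If $p\ge n^{\alpha_0}$ and $\lambda_n\le c_2\delta_n^{1+1/(4r)}$, then with probability tending to one no maximizer is correct.

\smallskip\noindent\textbf{\upshape Part b.} If $N_0\ge1$, $\psi_->1/4$ and $\lambda_n\ge C_2(\log n)/n$, then for all large $n$ no maximizer is correct.
\end{theorem}

The proof is in Appendix~\ref{ap:sharp}. The condition $\psi_->1/4$ makes each bracket in \eqref{eq:pen} positive despite the sign term. Comparing the two endpoints gives the largest dimension that the LPBIC can handle.

\begin{corollary}
Suppose that Assumptions I--III hold, $N_0\ge1$ and $\psi_->1/4$. Put $D_n=n^{1/(4r+1)}(\log n)^{4r/(4r+1)}$. There are $c,C>0$ such that some sequence $\lambda_n$ makes the LPBIC consistent if $\log p\le cD_n$, and no sequence does if $\log p\ge CD_n$.
\end{corollary}

The exponent has a simple explanation. Each true component can be split into $r$ pieces, placed at Gauss--Hermite nodes of scale $t$ along an irrelevant variable. (If $r=1$, a single component is split in two.) After the noise variance is adjusted, the density changes only by order $t^{2r}$. For $t\asymp\delta_n^{1/(4r)}$, one of the $p$ variables rewards this split with a log-likelihood gain of order $\log p$. The reciprocal penalty charges $n\lambda_n/t$, and the lower endpoint is where these two balance. The upper endpoint comes from the factor $1/G$ in \eqref{eq:pen}, which rewards an empty component.

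A lower bound on $\lambda_n$ is needed even for the local statement of \citet{bm12}. Take one component with mean zero and known covariance $I$. Let $p=n^2$, $\lambda_n=1/p$ and $\kappa=-1/4$, which their conditions permit. The sample means satisfy $\max_jn\bar x_j^2=(4+o_P(1))\log n$. Moving the corresponding coordinate from $0$ to $\bar x_j$ raises the LPBIC by $(3+o_P(1))\log n$ and stays in the ball of radius $n^\kappa$. So, with probability tending to one, the maximizer over that ball does not have the correct zeros. Under Assumptions I--III, their working choice $\lambda_n=1/p$ is consistent if $p=o\{(n/\log n)^{1+1/(4r)}\}$, and inconsistent if $p$ is a sufficiently large power of $n$.

\subsection{Larger Dimensions}

The limit in the corollary is a property of the penalty \eqref{eq:pen}. It disappears under a penalty of the extended BIC type \citep{cc08}.

\begin{theorem}\label{th:ebic}
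Under Assumptions I--III, replace \eqref{eq:pen} by $\pen(\vt)=\gamma N\log p$, where $\gamma$ is a sufficiently large constant. Then Parts a and b of Theorem~\ref{th:main} hold, with rate $O_P(n^{-1/2})$ for the weights and means.
\end{theorem}

The proof is also in Appendix~\ref{ap:main}. No method can locate the informative variables when $\log p/n\to\infty$. To see this, take $q_0=0$ and $s=1$, and let half of the noise variances be equal. Moving the informative variable among those positions gives $\lfloor p/2\rfloor$ laws for the sample, with pairwise Kullback--Leibler divergences $O(n)$. Fano's inequality shows that they cannot be told apart.

\section{Discussion}\label{se:disc}

Theorem~\ref{th:main} needs no preliminary localization. It treats the order, the number of factors and the covariance structure together with the zeros, and it lets $p$ grow faster than any power of $n$. Theorem~\ref{th:sharp} shows that the admissible tuning parameters depend on the search range $\bar G$, since spare components make the reciprocal penalty easier to evade.

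Our assumptions on the true mixture are more specific than those of the original local statement. All eight structures compete, but the truth has a common covariance, pervasive factors and a fixed number of informative variables, and $p\ge n\log n$. We have not treated component-specific true covariances, growing $s$ or unbounded means. The thresholds are determined up to constants only. Finally, the theorems describe maximizers of the criterion; they do not show that a particular algorithm finds one.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.13478(2026)]{llr26} arXiv:2612.13478 (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates.
\bibitem[Bai and Ng(2002)]{bn02} Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\bibitem[Barron and Cover(1991)]{bc91} Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
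\bibitem[Bhattacharya and McNicholas(2012)]{bm12} Bhattacharya, S. and P. D. McNicholas (2012). A LASSO-penalized BIC for mixture model selection. arXiv:1211.6451.
\bibitem[Bhattacharya and McNicholas(2014)]{bm14} Bhattacharya, S. and P. D. McNicholas (2014). An adaptive LASSO-penalized BIC. arXiv:1406.1332.
\bibitem[Chen and Chen(2008)]{cc08} Chen, J. and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.
\bibitem[Doss et al.(2023)]{do23} Doss, N., Y. Wu, P. Yang and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 62--95.
\bibitem[Gassiat and Naulet(2026)]{gn26} Gassiat, \'E. and Z. Naulet (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\bibitem[Gassiat and van Handel(2013)]{gv13} Gassiat, \'E. and R. van Handel (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 1115--1128.
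\bibitem[Johnson and Rossell(2012)]{jr12} Johnson, V. E. and D. Rossell (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107, 649--660.
\bibitem[Kergin(1980)]{ke80} Kergin, P. (1980). A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29, 278--293.
\bibitem[Keribin(2000)]{ke00} Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62, 49--66.
\bibitem[Khalili et al.(2026)]{kh26} Khalili, A., P. Liu, H. Nguyen and N. Ho (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
\bibitem[Lindsay(1989)]{li89} Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 722--740.
\bibitem[Maugis and Michel(2011)]{ma11} Maugis, C. and B. Michel (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. \emph{ESAIM Probab. Stat.} 15, 41--68.
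\bibitem[McNicholas and Murphy(2008)]{mm08} McNicholas, P. D. and T. B. Murphy (2008). Parsimonious Gaussian mixture models. \emph{Stat. Comput.} 18, 285--296.
\bibitem[Micchelli and Milman(1980)]{mi80} Micchelli, C. A. and P. Milman (1980). A formula for Kergin interpolation in $\R^k$. \emph{J. Approx. Theory} 29, 294--296.
\bibitem[Nguyen et al.(2026)]{ng26} Nguyen, H., D. Le, A. Rinaldo and N. Ho (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
\bibitem[Nguyen and Nguyen(2025)]{nn25} Nguyen, H. D. and T. Nguyen (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.
\bibitem[Pan and Shen(2007)]{ps07} Pan, W. and X. Shen (2007). Penalized model-based clustering with application to variable selection. \emph{J. Mach. Learn. Res.} 8, 1145--1164.
\bibitem[Pham et al.(2026)]{ph26} Pham, T., A. Rinaldo and N. Ho (2026). Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610.
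\bibitem[Qing(2026)]{qi26} Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.
\bibitem[Song and Liang(2015)]{sl15} Song, Q. and F. Liang (2015). High-dimensional variable selection with reciprocal $L_1$-regularization. \emph{J. Amer. Statist. Assoc.} 110, 1607--1620.
\bibitem[Tang et al.(2024)]{ta24} Tang, S., S. Jana and J. Fan (2024). Factor adjusted spectral clustering for mixture models. arXiv:2408.12564.
\bibitem[Verzelen and Arias-Castro(2017)]{va17} Verzelen, N. and E. Arias-Castro (2017). Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 1920--1950.
\bibitem[Wu and Yang(2020)]{wy20} Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\bibitem[Yakowitz and Spragins(1968)]{ys68} Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.
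\end{thebibliography}

\appendix

\section{Likelihood Ratios of Overfitted Mixtures}\label{ap:lr}

Throughout the appendices $n$ is large. The positive constants $c,C$ may change from line to line. They depend on the fixed quantities in Section~\ref{se:method} and Assumptions I--II, but not on $n$, $p$, $\lambda_n$, $\gamma$ or the candidate. The operator norm is $\|\cdot\|$, and $Z$ denotes a standard Gaussian variable or vector.

Put $d_0=q_0+s$ and fix a large $b$. For $d\ge d_0$, let $\cF_d$ be the set of densities on $\R^d$ of the form
\[
f=\sum_{g=1}^{\bar G}\pi_g\phi(\cdot\mid\nu_g,K),\qquad\pi_g\ge0,\quad|\nu_g|\le b,\quad b^{-1}I\preceq K\preceq bI .
\]
Let $f_0\in\cF_d$ have the true weights, covariance $I$, and means
\[
\nu_{0g}=\big(0_{q_0},\,(\mu_{0gj}\psi_{0j}^{-1/2})_{j\le s},\,0_{d-d_0}\big).
\]
Define
\[
\Phi_f=\log\frac f{f_0},\qquad h(f)^2=\int(\sqrt f-\sqrt{f_0})^2,\qquad\omega(f)=\sum_g\pi_g\sum_{j>d_0}\nu_{gj}^2 .
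\]
Expectation under $f_0$ is written $\E_0$, and we recall that $\E_0\Phi_f\le-h(f)^2$.

The function $\log f$ is a quadratic plus the cumulant generating function of a law supported in a bounded ball. Hence, uniformly in $d$,
\begin{equation}\label{eq:hess}
\|\nabla^2\Phi_f\|\le C .
\end{equation}
For fixed $d$, each higher derivative is also bounded, and $|\Phi_f|+|\nabla\Phi_f|^2\le C(1+|w|^2)$.

Part (a) of the first lemma is essentially known. Its covariance bound, with the exponent $1/r$, is in Theorem 5.5 of \citet{ng26}. We include a short proof by the polynomial method of \citet{li89} and \citet{wy20}. Part (b) combines interpolation, as in \citet{wy20}, with the replacement of excess covariance by a quadrature rule. The latter device also appears in \citet[Section 7]{llr26}.

\begin{lemma}\label{le:fixed}
Fix $d$, a multi-index $m$ (possibly zero) and $\eta>0$. There is $C$ such that every $f\in\cF_d$, with $h=h(f)$, satisfies
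\begin{enumerate}[(a)]
\item $\|K-I\|+\omega(f)\le Ch^{1/r}$;
\item $|\partial^m\Phi_f(w)|\le Che^{\eta|w|^2}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a polynomial with bounded degree and coefficients. By Cauchy--Schwarz, $|\int P(f-f_0)|\le Ch$. Suppose that $f=\Pi*\cN(0,\sigma^2I)$ and $f_0=\Pi_0*\cN(0,\sigma^2I)$ with $\sigma\le1$. Applying the last bound to the polynomial $\exp(-\frac12\sigma^2\sum_j\partial_j^2)P$ gives
\begin{equation}\label{eq:mom}
\Big|\int P\,d(\Pi-\Pi_0)\Big|\le Ch .
\end{equation}
The same holds for one-dimensional projections.

(a) Fix a unit vector $v$ for which the numbers $a_{0l}=v'\nu_{0l}$ are distinct. Choose $\rho\in(0,1]$ so that their gaps are at least $4\rho$. Put $a_g=v'\nu_g$ and $\epsilon=|v'Kv-1|$. We use the following fact. Given any $\bar G$ real numbers, with probability at least $c$ the variable $Z$ lies in $[-\rho,\rho]$ and at distance at least $\rho/(2\bar G)$ from each of them.

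If $v'Kv<1$, take $\Pi=\sum\pi_g\delta_{a_g}$, $\Pi_0=\sum\pi_{0l}\cN(a_{0l},\epsilon)$ and $P(x)=\prod_g(x-a_g)^2$. Some $a_{0l}$ has at most $r$ of the $a_g$ at distance less than $2\rho$. For this $l$, the fact gives $\E P(a_{0l}+\sqrt\epsilon Z)\ge c\epsilon^r$. Since $\int P\,d\Pi=0$, \eqref{eq:mom} yields $\epsilon^r\le Ch$.

If $v'Kv\ge1$, take $\Pi=\sum\pi_g\cN(a_g,\epsilon)$, $\Pi_0=\sum\pi_{0l}\delta_{a_{0l}}$ and $P(x)=\prod_l(x-a_{0l})^2$. Here $P(x)\ge c\min_l(x-a_{0l})^2$, so the fact gives $c\epsilon\le\int P\,d\Pi\le Ch$.

The admissible $v$ are dense in the sphere, so finitely many of the matrices $vv'$ span the symmetric matrices. Thus $\|K-I\|\le Ch^{1/r}$. Finally,
\[
\omega(f)=\sum_{j>d_0}\Big\{\int w_j^2(f-f_0)+1-K_{jj}\Big\}\le Ch^{1/r}.
\]

(b) If $h$ is bounded below, the bounds following \eqref{eq:hess} suffice. So let $\eta$ be small, and let $h$ be small in terms of $\eta$. Put $\epsilon=\|K-I\|$ and $\sigma^2=1-\epsilon$. Then \eqref{eq:mom} applies to the laws $\Pi$ and $\Pi_0$ of
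\[
\nu+(K-\sigma^2I)^{1/2}Z\qquad\text{and}\qquad\nu_0+\sqrt\epsilon Z,
\]
where $\nu$ and $\nu_0$ follow the two mixing distributions. Define $\bar\Pi$ and $\bar\Pi_0$ by replacing the coordinates of $Z$ with independent draws from the $r$-point Gauss--Hermite law. That law matches the Gaussian moments through order $2r-1$. The new measures have a bounded number of atoms, all in a fixed ball. They also satisfy \eqref{eq:mom}, because the replacement changes each moment by $O(\epsilon^r)=O(h)$.

Fix $w$, let $\zeta(\xi)=\partial_w^m\phi(w\mid\xi,\sigma^2I)$, and put $e(w)=\exp\{-(\frac12-2\eta)|w|^2\}$. Each derivative of $\zeta$ of bounded order is at most $Ce(w)\exp(|\xi|^2/\eta)$ in absolute value. Expand $\zeta$ through order $2r-1$ about $\nu$ or $\nu_0$. The polynomial terms cancel, and the remainder is integrable because $\epsilon$ is small. Therefore
\begin{equation}\label{eq:taylor}
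\Big|\int\zeta\,d(\Pi-\bar\Pi)\Big|+\Big|\int\zeta\,d(\Pi_0-\bar\Pi_0)\Big|\le C\epsilon^re(w).
\end{equation}
Let $\xi_0,\dots,\xi_L$ be the atoms of $\bar\Pi$ and $\bar\Pi_0$. The Kergin polynomial
\[
P(\xi)=\sum_{l=0}^L\int_{\{t_i\ge0,\ t_0+\dots+t_l=1\}}D^l\zeta\Big(\sum_{i=0}^lt_i\xi_i\Big)[\xi-\xi_0,\dots,\xi-\xi_{l-1}]\,dt_1\cdots dt_l
\]
agrees with $\zeta$ at every $\xi_i$ \citep{ke80,mi80}. Its coefficients are at most $Ce(w)$, however close the atoms are. Hence $|\int\zeta\,d(\bar\Pi-\bar\Pi_0)|\le Che(w)$. Together with \eqref{eq:taylor}, this gives $|\partial^m(f-f_0)(w)|\le Che(w)$.

The function $1/f_0$ and its derivatives are $O(e^{(1/2+\eta)|w|^2})$. So $\chi=f/f_0-1$ and its derivatives are $O(he^{3\eta|w|^2})$. Also $1+\chi\ge ce^{-\eta|w|^2}$, since $\epsilon$ is small. Now $|\Phi_f|\le|\chi|/\min(1,1+\chi)$. Each derivative of $\Phi_f$ is a linear combination of non-empty products of terms $\partial^{m'}\chi/(1+\chi)$. This proves (b) with a fixed multiple of $\eta$ in place of $\eta$, which suffices.
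\end{proof}

The next bound is free of the dimension. Let $f^{(0)}$ be the marginal of $f$ on the first $d_0$ coordinates, and put
\[
\cD(f)=h(f^{(0)})^2+\omega(f)^{2r}.
\]

\begin{lemma}\label{le:exp}
There are $\beta,t,c>0$, independent of $d$, such that for every $f\in\cF_d$ the function $\Phi_f^+=\Phi_f+\beta|\nabla\Phi_f|^2$ satisfies
\[
\E_0\exp(t\Phi_f^+)\le\exp\{-c\cD(f)\}.
\]
\end{lemma}

\begin{proof}
Let $\cV$ be the span of the first $d_0$ coordinate vectors, the $\nu_g$ and the $K^{-1}\nu_g$. Its dimension is at most $d_0+2\bar G$. Choose an orthonormal basis of $\cV$ that begins with those coordinate vectors. Lemma~\ref{le:fixed} then applies to the marginal $f_\cV$, whose components have covariance $K_\cV$, say. Put $h=h(f_\cV)$. Lemma~\ref{le:fixed}(a) and the contraction of Hellinger distance under marginalization give $\cD(f)\le Ch^2$.

The ratio $f/\phi(\cdot\mid0,K)$ depends only on the projection $w_\cV$. Hence $\Phi_f(w)=\Phi_{f_\cV}(w_\cV)+Q(w)$, where
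\[
Q(w)=\tfrac12\log\det(I+\Xi)-\tfrac12w'\Xi w,\qquad\Xi=K^{-1}-(K_\cV^{-1}\oplus I).
\]
The constant term has this form, and $I+\Xi\succ0$, because $\phi(\cdot\mid0,I)e^Q$ is a probability density. We have $\Phi_f^+\le Y_1+Y_2$, where
\[
Y_1=\Phi_{f_\cV}+2\beta|\nabla\Phi_{f_\cV}|^2,\qquad Y_2=Q+2\beta|\nabla Q|^2 .
\]

By Lemma~\ref{le:fixed}(b), $\E_0Y_1\le-h^2/2$ for small $\beta$. Moreover, $|Y_1|$ is bounded both by $Ch\exp(|w_\cV|^2/16)$ and by $C(1+|w_\cV|^2)$. Since $e^x\le1+x+x^2e^{|x|}$, for small $t$ we obtain
\[
\E_0e^{2tY_1}\le1-th^2+Ct^2h^2\le e^{-th^2/2}.
\]

For $Y_2$, condition on the true component, so that $w=\nu+Z$ with $\nu\in\cV$. The Schur complement formula gives $\nu'\Xi\nu\ge0$, and the eigenvalues of $\Xi$ lie in $(-1,b]$. Thus
\[
\E Q\le\tfrac12\{\log\det(I+\Xi)-\tr\Xi\}\le-c\|\Xi\|_F^2,\qquad\E|\nabla Q|^2\le C\|\Xi\|_F^2 .
\]
So $\E Y_2\le-c\|\Xi\|_F^2$ for small $\beta$. Also $Y_2-\E Y_2=Z'JZ-\tr J+2\nu'JZ$, where $J=-\Xi/2+2\beta\Xi^2$ has bounded operator norm. Diagonalizing $J$ gives $\E e^{2t(Y_2-\E Y_2)}\le\exp(Ct^2\|\Xi\|_F^2)$ for small $t$. Hence $\E_0e^{2tY_2}\le1$ for small $t$. Cauchy--Schwarz completes the proof.
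\end{proof}

Let $u_i$ be the true latent factor of $x_i$. For $S\supseteq S_0$ with $|S|=s+k$, the vectors
\[
w_i^S=\big(u_i,\ \Psi_{0S}^{-1/2}(x_{iS}-\Lambda_{0S}u_i)\big)\in\R^{d_0+k}
\]
are independent with density $f_0$. Fix $b_1$, and let $\cG_k$ consist of the mixtures as above with $|\nu_g|\le b_1$ and
\begin{equation}\label{eq:K}
K=\begin{pmatrix}I&H'\\H&HH'+D\end{pmatrix},\qquad\|H\|_F\le b_1,\quad b_1^{-1}I\preceq D\preceq b_1I,
\end{equation}
where $H$ is $(s+k)\times q_0$ and $D$ is diagonal. We take $b$ so large that $\cG_k\subseteq\cF_{d_0+k}$ for all $k$. The factors are not observed, so we need bounds that survive data-dependent perturbations $\Delta_i$ of the $w_i^S$.

\begin{lemma}\label{le:unif}
(a) Fix $C_0$. Uniformly over $f\in\cF_{d_0}$ and $\sum_i|\Delta_i|^2\le C_0$,
\[
\sum_i\Phi_f(w_i^{S_0}+\Delta_i)\le O_P(1)-nh(f)^2/2 .
\]
(b) With probability tending to one, for all $S$ with $k\ge1$, all $f\in\cG_k$ and all $\Delta_i$,
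\[
\sum_i\Phi_f(w_i^S+\Delta_i)\le Ck\log p+C\sum_i|\Delta_i|^2-cn\cD(f).
\]
\end{lemma}

\begin{proof}
(a) Take $\eta=1/16$ and put $J_f=\partial_1\cdots\partial_{d_0}(\Phi_fe^{-2\eta|w|^2})$. Lemma~\ref{le:fixed}(b) gives $|J_f(z)|\le Che^{-\eta|z|^2/2}$ and
\[
\Phi_f(w)=\int J_f(z)\,e^{2\eta|w|^2}1\{z\le w\}\,dz,
\]
with the inequality read coordinatewise. For each $z$, the centred sum of the variables $e^{2\eta|w_i|^2}1\{z\le w_i\}$ has expected absolute value at most $C\sqrt n$. By Fubini's theorem, $\sum_i\Phi_f(w_i)\le-nh^2+h\,O_P(\sqrt n)$ uniformly in $f$. By Cauchy--Schwarz, the perturbation adds at most
\[
Ch\sum_i|\Delta_i|e^{\eta(|w_i|+\sqrt{C_0})^2}=h\,O_P(\sqrt n).
\]
Completing the square gives (a).

(b) By \eqref{eq:hess}, $\Phi_f(w+\Delta)\le\Phi_f^+(w)+C|\Delta|^2$. We bound $\sum_i\Phi_f^+(w_i^S)$ by Markov's inequality on a net, in the manner of \citet{bc91}. With probability tending to one, $|w_i^S|^2\le Ck\log p$ for all $i$ and all such $S$.

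On this range, the derivatives of $\Phi_f^+$ in the $O(k)$ entries of $(\nu,H,D)$ are at most $p^C$. The ratio of two component densities is at most $e^{C(1+|w|)}$, so the derivatives in the $\bar G$ weights are at most $p^{Ck}$. Use mesh $p^{-C'}$ for the former parameters and $p^{-C'k}$ for the weights, with $C'$ large. This gives a net of at most $p^{Ck}$ members of $\cG_k$ that approximates both $\Phi_f^+$ and $\cD(f)$ within $1/n$.

By Lemma~\ref{le:exp}, each net point satisfies
\[
\Pr\Big\{\sum_i\Phi_f^+(w_i^S)>x-(c/t)n\cD(f)\Big\}\le e^{-tx}.
\]
Take $x=C''k\log p$ with $C''$ large. Sum over the net, over the at most $p^k$ sets $S$, and over $k\ge1$.
\end{proof}

\section{Removing the Latent Factors}\label{ap:factor}

Write the $n\times p$ data matrix as
\[
X=\Theta_0+E\Psi_0^{1/2},\qquad\Theta_0=\mathcal M_0+U\Lambda_0' .
\]
The rows of $\mathcal M_0$ are the true component means of the observations, and $U$ and $E$ have independent standard Gaussian entries. Statements about factors are void if $q_0=0$. Let $\sigma_l$ denote the $l$th largest singular value. For non-empty $S\subseteq[p]=\{1,\dots,p\}$, put
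\[
a_S=n+|S|\log(ep/|S|)\le2p,\qquad L_0(S)=n\log\det(2\pi\Psi_{0S})+\|E_S\|_F^2 .
\]

\begin{lemma}\label{le:basic}
With probability tending to one the following hold.
\begin{enumerate}[(a)]
\item $\|E_S\|^2\le Ca_S$ for all $S$, $\|U\|\le2\sqrt n$, and $\sigma_{q_0}(U_\cI)\ge c\sqrt n$ for all row sets $\cI$ with $|\cI|\ge n/\bar G$.
\item For all $\cI$ and $S$, all $\psi_j\in[\psi_-,\psi_+]$, and all $|\cI|\times|S|$ matrices $\Theta$ of rank at most $\bar G+\bar q$,
\begin{multline*}
\sum_{i\in\cI,\,j\in S}\Big\{\log\frac{\psi_j}{\psi_{0j}}+\frac{(x_{ij}-\Theta_{ij})^2}{\psi_j}-E_{ij}^2\Big\}\\
\ge c\|\Theta-\Theta_{0,\cI S}\|_F^2+c|\cI|\sum_{j\in S}(\psi_j-\psi_{0j})^2-Ca_S .
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two claims follow from the Gaussian bound $\Pr(\|E_S\|>\sqrt n+\sqrt{|S|}+x)\le e^{-x^2/2}$, its analogue for $U$, and a union bound. The slabs $\{u:|v'u|\le\epsilon\}$, $|v|=1$, form a Vapnik--Chervonenkis class. For a small fixed $\epsilon$, with probability tending to one, none of them contains more than $n/(2\bar G)$ of the $u_i$. This gives the third claim.

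(b) Put $\rho_j=\psi_{0j}/\psi_j$, $R=(\Theta-\Theta_{0,\cI S})\Psi_{0S}^{-1/2}$ and $\xi_j=\sum_{i\in\cI}(E_{ij}^2-1)$. The left side equals
\[
\sum_j\big\{|\cI|(\rho_j-1-\log\rho_j)+(\rho_j-1)\xi_j\big\}+\sum_{i,j}\rho_j(R_{ij}^2-2E_{ij}R_{ij}).
\]
Since $R$ has bounded rank, the second sum is at least $c\|R\|_F^2-C\|E_S\|\|R\|_F$, and hence at least $c\|R\|_F^2-Ca_S$.

The $\rho_j$ lie in a compact subset of $(0,\infty)$. So the $j$th term of the first sum is at least $c|\cI|(\rho_j-1)^2-C\zeta_j$, where $\zeta_j=\min(\xi_j^2/|\cI|,|\xi_j|)$. The $\zeta_j$ are independent, and Bernstein's inequality gives $\Pr(\zeta_j>x)\le2e^{-cx}$. Therefore $\Pr(\sum_{j\in S}\zeta_j>Ca_S)\le e^{-3a_S}$. The sum of these probabilities over all $\cI$ and $S$ tends to zero.
\end{proof}

From now on we work on the event of Lemma~\ref{le:basic}. We use repeatedly the identity
\begin{multline}\label{eq:ridge}
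-2\log\phi(x\mid\mu,\Lambda\Lambda'+\Psi)=\log\det(2\pi\Psi)+\log\det(I+\Lambda'\Psi^{-1}\Lambda)\\
+\min_u\big\{|\Psi^{-1/2}(x-\mu-\Lambda u)|^2+|u|^2\big\}.
\end{multline}
Assumption III implies $n\log p\le Cp$. Inserting the true labels and factors in \eqref{eq:ridge} therefore gives
\begin{equation}\label{eq:truth}
-2\ell(\vt_0)\le L_0([p])+Cp .
\end{equation}

For the rest of this appendix, $\vt$ is a CCU candidate with $q_0$ factors, and $S\supseteq S_0$ contains the supports of its means. We assume that
\begin{equation}\label{eq:standing}
\ell(\vt)\ge\ell(\vt_0)-n,\qquad|S|=s+k\le Cp/\log n .
\end{equation}

\paragraph{Fitted factors.}
Let $T=[p]\setminus S$, and split $\ell=\ell_T+\ell_{S|T}$ into marginal and conditional log-likelihoods. All components have the same law on $T$. Write $\Psi_T^{-1/2}\Lambda_T=VF$, where $V'V=I$ and $F$ is symmetric and positive semidefinite. Put
\[
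M=I+F^2,\qquad W=p^{-1/2}X_T\Psi_T^{-1/2}V,\qquad A=p^{-1/2}\Lambda_{0T}'\Psi_T^{-1/2}V .
\]
Then $\|A\|\le C$, $\|W-UA\|_F\le C$ and $\|W\|\le C\sqrt n$. On $T$, the minimizers in \eqref{eq:ridge} are the rows of $\sqrt p\,WFM^{-1}$. The corresponding fitted values are
\[
\Theta_T=\sqrt p\,W(I-M^{-1})V'\Psi_T^{1/2}.
\]
Both $\ell_{S|T}$ and $L_0(S)$ are at most $Cn|S|=o(np)$. So \eqref{eq:truth} and \eqref{eq:standing} give $-2\ell_T\le L_0(T)+o(np)$. By \eqref{eq:ridge} and Lemma~\ref{le:basic}(b),
\begin{equation}\label{eq:fit}
\|\Theta_T-U\Lambda_{0T}'\|_F^2=o(np).
\end{equation}
Since $\Lambda_{0T}'\Lambda_{0T}\succeq(c_0p-C|S|)I$, it follows that $\sigma_{q_0}(\Theta_T)\ge c\sqrt{np}$. Hence
\[
\sigma_{q_0}(W)\ge c\sqrt n,\qquad I-M^{-1}\succeq cI,\qquad\sigma_{q_0}(A)\ge c .
\]
Put $\tilde U=WA^{-1}$, with rows $\tilde u_i$. By Gaussian conditioning, the law of $x_{iS}$ given $x_{iT}$ under $\vt$ is
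\begin{equation}\label{eq:cond}
\sum_g\pi_g\,\cN\big(\mu_{gS}+\Gamma\tilde u_i,\ \Psi_S+\Gamma\Omega\Gamma'\big),
\end{equation}
where $\Gamma=\sqrt p\,\Lambda_SM^{-1}FA'$ and $\Omega=p^{-1}\{A(I-M^{-1})A'\}^{-1}$. The bounds above show that
\begin{equation}\label{eq:pert}
\|\tilde U-U\|_F\le C,\qquad0\prec\Omega\preceq(C/p)I .
\end{equation}

\paragraph{Comparison candidates.}
The matrix $M^*=pW'W/n$ has all its eigenvalues of order $p$. Up to a term depending only on $\Psi_T$, $V$ and the data,
\begin{equation}\label{eq:stein}
2\ell_T=-n\log\det M-n\tr(M^{-1}M^*),
\end{equation}
and this is largest at $M=M^*$.

Given admissible weights, means supported in $S$ and noise variances on $S$, define their \emph{completion} to be the following CCU candidate. Keep $\Psi_T$ and $V$ from $\vt$, replace $F$ by $F^*=(M^*-I)^{1/2}$, and set
\[
\Lambda_S=p^{-1/2}\Lambda_{0S}(A')^{-1}(F^*)^{-1}M^* .
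\]
A completion satisfies \eqref{eq:cond} and \eqref{eq:pert} with the same $\tilde U$ and with $\Gamma=\Lambda_{0S}$. Its variances $\Sigma_{jj}$, $j\in S$, are bounded.

Let $\vt^*$ be the completion of the true weights, means and noise variances. It is correct, and
\[
\mathcal R:=\ell_T(\vt^*)-\ell_T(\vt)\ge0 .
\]
For the penalty \eqref{eq:pen}, the bound \eqref{eq:v} gives $\pen(\vt^*)\le Cn\lambda_n$.

Finally, let $f_\vt$ be the mixture with weights $\pi_g$, means $(0,\Psi_{0S}^{-1/2}\mu_{gS})$, and covariance of the form \eqref{eq:K} with
\[
H=\Psi_{0S}^{-1/2}(\Gamma-\Lambda_{0S}),\qquad D=\Psi_{0S}^{-1}\Psi_S .
\]
Define $\tilde w_i$ as $w_i^S$ with $\tilde u_i$ in place of $u_i$. By \eqref{eq:pert}, $\sum_i|\tilde w_i-w_i^S|^2\le C|S|$.

\begin{lemma}\label{le:reduce}
Suppose in addition that $\ell(\vt)\ge\ell(\vt^*)-n$.
\begin{enumerate}[(a)]
\item $\ell(\vt)-\ell(\vt^*)\le C(n+k\log p)$.
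\item If $k\log p\le n$, then $f_\vt\in\cG_k$ for a suitable fixed $b_1$, and
\[
\ell(\vt)-\ell(\vt^*)=\sum_i\Phi_{f_\vt}(\tilde w_i)-\mathcal R+O(|S|).
\]
The same identity, without $\mathcal R$, holds for every completion in place of $\vt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ridge} to \eqref{eq:cond}, with loading matrix $\Gamma\Omega^{1/2}$. For $\vt^*$, use the true labels and $u=0$. This gives
\begin{align*}
-2\ell_{S|T}(\vt^*)&\le Cn+n\log\det(2\pi\Psi_{0S})+\|E_S-(\tilde U-U)\Lambda_{0S}'\Psi_{0S}^{-1/2}\|_F^2\\
&\le L_0(S)+Ca_S,
\end{align*}
because the cross term is at most $C\|E_S\|\sqrt{|S|}$.

For $\vt$, bound the mixture density at each observation by its largest component density. The fitted values are $\Theta=\mathcal M+(\tilde U+\Upsilon)\Gamma'$. Here the rows of $\mathcal M$ are among the $\mu_{gS}$, and the rows of $\Upsilon$ are $\Omega^{1/2}$ times the minimizers in \eqref{eq:ridge}. Lemma~\ref{le:basic}(b) and \eqref{eq:pert} give
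\[
-2\ell_{S|T}(\vt)\ge L_0(S)-Ca_S+c\|\Theta-\Theta_{0S}\|_F^2+cp\|\Upsilon\|_F^2 .
\]
Since $\mathcal R\ge0$ and $a_S\le C(n+k\log p)$, these two bounds prove (a).

With the hypothesis of the lemma, they also give $\|\Theta-\Theta_{0S}\|_F^2+p\|\Upsilon\|_F^2\le Ca_S$. As $a_S\le2p$, we get $\|\Upsilon\|_F\le C$, and so $\sigma_{q_0}(\tilde U+\Upsilon)\ge c\sqrt n$. The identity
\[
(\tilde U+\Upsilon)(\Gamma-\Lambda_{0S})'=\Theta-\Theta_{0S}-(\mathcal M-\mathcal M_{0S})-(\tilde U+\Upsilon-U)\Lambda_{0S}'
\]
now yields $\|\Gamma-\Lambda_{0S}\|_F^2\le Ca_S/n$. This is bounded when $k\log p\le n$, and then $f_\vt\in\cG_k$.

In that case $\|\Gamma\|_F^2\le C|S|$ and $\|X_S-\tilde U\Gamma'\|^2\le Cp$. Deleting $\Gamma\Omega\Gamma'$ from \eqref{eq:cond} changes the log-density of component $g$ at observation $i$ by at most
\[
C|S|/p+\big|\Omega^{1/2}\Gamma'\Psi_S^{-1}(x_{iS}-\Gamma\tilde u_i-\mu_{gS})\big|^2 .
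\]
Taking the maximum over $g$ and summing over $i$ gives at most $C(|S|/p)(n+p)\le C|S|$. The same bound holds for every completion, including $\vt^*$. After the deletion, the conditional log-likelihood ratio is exactly $\sum_i\Phi_{f_\vt}(\tilde w_i)$.
\end{proof}

\section{Proof of the Consistency Theorems}\label{ap:main}

We prove Theorems~\ref{th:main} and~\ref{th:ebic} together. Take $c_1\le1/4$. Then both penalties satisfy $\pen(\vt)\ge-\frac12N\log n$, and both are $o(n)$ at $\vt_0$ and at $\vt^*$. Let $\vt$ be any maximizer.

\paragraph{Step 1: the covariance structure and the number of factors.}
Assign each observation to a component of largest density, and call the resulting blocks $\cI_g$. Apply \eqref{eq:ridge} and Lemma~\ref{le:basic}(b) on each block, and use \eqref{eq:truth}. If $\Theta$ is the matrix of fitted values, then
\begin{equation}\label{eq:coarse}
2\ell(\vt)-2\ell(\vt_0)\le Cp-c\|\Theta-\Theta_0\|_F^2-c\sum_g|\cI_g|\,\|\Psi_g-\Psi_0\|_F^2 .
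\end{equation}
Write $\tilde\rho=Jp+N+O(1)$, where $J$ is the integer coefficient of $p$ in $\rho_\Lambda+\rho_\Psi$. Comparing the criterion at $\vt$ and at $\vt_0$ gives
\begin{equation}\label{eq:coarse2}
2\ell(\vt)-2\ell(\vt_0)\ge(J-q_0-1)p\log n+\tfrac12N\log n-o(n).
\end{equation}

Some block $\cI$ has at least $n/\bar G$ rows. If the noise of $\vt$ is isotropic, Assumption II makes the right side of \eqref{eq:coarse} at most $-cnp$. The same is true if $q<q_0$. Indeed, $U_\cI\Lambda_0'$ is at distance at least $c\sqrt{np}$ from every matrix of rank $q$, while the means contribute only $O(\sqrt n)$ in Frobenius norm. Either case contradicts \eqref{eq:coarse2}.

Hence $q\ge q_0$ and $J\in\{q+1,\,q+G,\,Gq+1,\,Gq+G\}$. In particular $J\ge q_0+1$, and equality holds only for CCU with $q=q_0$, under the identifications of Section~\ref{se:method}. Now \eqref{eq:coarse} and \eqref{eq:coarse2} force equality. They also give
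\begin{equation}\label{eq:step1}
N\le Cp/\log n,\qquad\ell(\vt)\ge\ell(\vt_0)-n,\qquad\|\Psi-\Psi_0\|_F^2\le Cp/n .
\end{equation}

Let $S$ be the union of $S_0$ and the supports of the fitted means, with $|S|=s+k$. Then \eqref{eq:standing} holds, so $\vt^*$ is defined. Comparing the criterion at $\vt$ and at $\vt^*$ gives
\begin{equation}\label{eq:compare}
2\ell(\vt)-2\ell(\vt^*)\ge(G-G_0+N-N_0)\log n+\pen(\vt)-\pen(\vt^*)-1 .
\end{equation}
The right side is at least $-o(n)$, so Lemma~\ref{le:reduce} applies.

We record one consequence of compactness and the identifiability of finite Gaussian mixtures \citep{ys68}.
\begin{quote}
(M) If $h(f_\vt^{(0)})\to0$, then the covariance and the mixing distribution of $f_\vt^{(0)}$ converge to those of $f_0$. Distinct fitted means then approach the $G_0$ true means on $S_0$. Eventually $G\ge G_0$, and these means are non-zero wherever the true ones are.
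\end{quote}

\paragraph{Step 2: no variable outside $S_0$ is selected.}
Suppose that $k\ge1$, and put $\omega=\omega(f_\vt)\le B^2/\psi_-$. Lemmas~\ref{le:reduce} and~\ref{le:unif}(b) give
\begin{equation}\label{eq:gain}
2\ell(\vt)-2\ell(\vt^*)\le
\begin{cases}Ck\log p&\text{if }k\delta_n>1,\\ Ck\log p-cn\cD(f_\vt)&\text{if }k\delta_n\le1.\end{cases}
\end{equation}

Consider first the LPBIC. For each $j\in S\setminus S_0$, choose $g$ with $\mu_{gj}\ne0$ and put $t_j=\pi_g|\mu_{gj}|$. Then $\sum t_j^2\le\psi_+\omega$. Two applications of Cauchy--Schwarz give $\sum1/t_j\ge ck^{3/2}\omega^{-1/2}$. By \eqref{eq:v} and \eqref{eq:compare},
\[
2\ell(\vt)-2\ell(\vt^*)\ge cn\lambda_nk^{3/2}\omega^{-1/2}-C\log n .
\]
Together with \eqref{eq:gain}, this yields
\[
\lambda_n\le C\delta_n(\omega/k)^{1/2}.
\]
If $k\delta_n>1$, the right side is at most $C\delta_n^{3/2}$. If $k\delta_n\le1$, the same two bounds also give $\omega^{2r}\le Ck\delta_n$, so that $\omega/k\le C\delta_n^{1/(2r)}$. In both cases $\lambda_n\le C\delta_n^{1+1/(4r)}$. This contradicts \eqref{eq:window} when $C_1$ is large.

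Now consider the penalty of Theorem~\ref{th:ebic}. The right side of \eqref{eq:compare} is at least $\gamma(N-N_0)\log p-C\log n$, and $N\ge k$. If $k\delta_n>1$, then $N-N_0\ge k/2$, which contradicts \eqref{eq:gain} for large $\gamma$. Otherwise
\[
\gamma(N-N_0)\log p+cn\cD(f_\vt)\le C_*k\log p,
\]
with $C_*$ independent of $\gamma$. Take $\gamma>C_*$. Then $cn\cD(f_\vt)\le\gamma N_0\log p=o(n)$, so (M) gives $N\ge N_0+k$. This contradicts the last display.

\paragraph{Step 3: the order and the remaining zeros.}
We now have $S=S_0$ and $N\le s\bar G$. Put $h=h(f_\vt)$. Lemmas~\ref{le:reduce}(b) and~\ref{le:unif}(a), with \eqref{eq:compare}, give
\begin{equation}\label{eq:final}
(G-G_0+N-N_0)\log n+\pen(\vt)-\pen(\vt^*)+nh^2+2\mathcal R\le O_P(1),
\end{equation}
uniformly over maximizers. Hence $h\to0$ in probability. By (M), with probability tending to one, $G\ge G_0$ and $N\ge N_0$, and both are equalities only if $\vt$ is correct.

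For the LPBIC, $\pen(\vt)-\pen(\vt^*)\ge-Cn\lambda_n\ge-\frac12\log n$ once $c_1$ is small. For the other penalty this difference is non-negative. An incorrect $\vt$ would therefore make the left side of \eqref{eq:final} at least $\frac12\log n$. This proves Part a.

\paragraph{Step 4: rates.}
By \eqref{eq:final}, $h^2+\mathcal R/n=O_P(n^{-1}+\lambda_n)$. For Theorem~\ref{th:ebic} the term $\lambda_n$ is absent.

With $G=G_0$, the map $(\pi,\nu,K)\mapsto f\in L^1$ is differentiable at the truth. Its derivative in the direction $(\dot\pi,\dot\nu,\dot K)$ is
\[
\sum_g\Big\{\dot\pi_g+\pi_{0g}\dot\nu_g'z_g+\frac{\pi_{0g}}2(z_g'\dot Kz_g-\tr\dot K)\Big\}\phi(z_g\mid0,I),\qquad z_g=w-\nu_{0g}.
\]
Exponentials with distinct exponents are linearly independent over the polynomials, so this derivative is injective. Near the truth, the parameter error is therefore at most $C\|f-f_0\|_1\le Ch$. This gives the rate for the weights and means. The rate for $\Psi$ is in \eqref{eq:step1}.

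For the loadings, \eqref{eq:stein} and $\mathcal R=o_P(n)$ show that the eigenvalues of $M^{-1}M^*$ tend to one. So $\|M-M^*\|=o_P(p)$ and $\|M^{-1}\|=O_P(1/p)$. Consequently the matrices
\begin{align*}
\Lambda_T\Lambda_T'&=\Psi_T^{1/2}V(M-I)V'\Psi_T^{1/2},\\
\Theta_T'\Theta_T/n&=\Psi_T^{1/2}V(I-M^{-1})M^*(I-M^{-1})V'\Psi_T^{1/2}
\end{align*}
differ by $o_P(p)$ in Frobenius norm. By \eqref{eq:fit} and $U'U/n\to I$, the second is within $o_P(p)$ of $\Lambda_{0T}\Lambda_{0T}'$. The remaining $s$ rows, $\Lambda_S=p^{-1/2}\Gamma(A')^{-1}F^{-1}M$, are bounded in probability and contribute $O_P(\sqrt p)$. This proves Part b. \qed

\section{Proof of the Sharpness Theorem}\label{ap:sharp}

\paragraph{Part a.}
We first construct, for small $t>0$, a density $f_t\in\cG_1$ by changing the last coordinate of $f_0$.
\begin{itemize}
\item If $r\ge2$, split every true component into $r$ components. In the last coordinate, give them means equal to $t$ times the Gauss--Hermite nodes, with the corresponding relative weights, and use the variance $1-t^2$.
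\item If $r=1$, split only the first component into two halves, with last mean coordinates $\pm t$. Use the variance $1-\pi_{01}t^2$ for the last coordinate in all components.
\end{itemize}
In both cases there are at most $\bar G$ components, and the first $d_0$ coordinates have the same law as under $f_0$. The last coordinate has mean zero and variance one, and it is independent of the first $q_0$.

Since $\omega(f_t)\asymp t^2$, Lemma~\ref{le:fixed}(a) gives $h(f_t)\ge ct^{2r}$. Within each true component, the last coordinate has the law of $\sqrt{1-t^2}Z+t\xi$, where $\xi$ is independent of $Z$, is sub-Gaussian, and has the first $2r-1$ Gaussian moments. The Taylor argument used for \eqref{eq:taylor} gives $|f_t-f_0|\le Ct^{2r}e(w)$. Hence, with $\Phi=\Phi_{f_t}$,
\[
ct^{4r}\le h(f_t)^2\le\int f_t\Phi\le\int\frac{(f_t-f_0)^2}{f_0}\le Ct^{4r}.
\]
Lemma~\ref{le:fixed}(b) then gives $|\Phi|+|\nabla\Phi|\le Ct^{2r}e^{|w|^2/16}$.

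Set $t=(\epsilon\delta_n)^{1/(4r)}$, with $\epsilon>0$ fixed below. For a sample $w_1,\dots,w_n$, let $U$ hold the first $q_0$ coordinates and let $y\in\R^n$ hold the last. Consider the event $\mathcal A$ on which
\begin{gather*}
c\epsilon\log p\le\sum_i\Phi(w_i)\le C\epsilon\log p,\qquad\sum_i|\nabla\Phi(w_i)|^2\le C\epsilon\log p,\\
\big||y|^2-n\big|+|U'y|\le\sqrt{n\log n}.
\end{gather*}
By Chebyshev's inequality, $\mathcal A$ has probability tending to one under $f_t$, with $c$ and $C$ independent of $\epsilon$. So, with probability tending to one, its conditional probability under $f_t$ given the first $d_0$ coordinates is at least $1/2$. Those coordinates have the same law under $f_0$, and the conditional likelihood ratio is $\exp\sum_i\Phi(w_i)$. Fix $\epsilon$ with $C\epsilon\le1/2$. The conditional probability of $\mathcal A$ under $f_0$ is then at least $\frac12p^{-1/2}$.

The $p-s$ noise columns are independent of one another and of the conditioning variables. Hence, with probability tending to one, $\mathcal A$ holds for the sample $(w_i^S)$ for some $S=S_0\cup\{j\}$. Fix such a $j$.

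Suppose that a maximizer $\vt$ is correct. Then $\pen(\vt)\ge-Cn\lambda_n$, and $n\lambda_n=o(n)$. Comparison with $\vt_0$ gives \eqref{eq:standing} for this $S$. Comparison with $\vt^*$ then shows that Lemma~\ref{le:reduce}(b) applies with $k=1$.

The means of $\vt$ vanish at $j$. So $\sum_i\Phi_{f_\vt}(\tilde w_i)$ is the sum of two terms. The first is the log-likelihood ratio of $f_\vt^{(0)}$, which is at most $O_P(1)$ by Lemma~\ref{le:unif}(a). The second is the log-likelihood ratio of a Gaussian regression of $\tilde y$ on $\tilde U$ against $\cN(0,I)$, where $\tilde y$ holds the last coordinates of the $\tilde w_i$. Let $\hat y$ be the projection of $\tilde y$ on the columns of $\tilde U$, and put $x=|\tilde y-\hat y|^2/n$. The second term is at most
\[
\tfrac12|\hat y|^2+\tfrac n2(x-1-\log x).
\]
On $\mathcal A$, \eqref{eq:pert} gives $\big||\tilde y|^2-n\big|+|\tilde U'\tilde y|\le C\sqrt{n\log n}$, so this expression is $O(\log n)$. Thus, with probability tending to one,
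\[
\ell(\vt)-\ell(\vt^*)\le C\log n .
\]

Let $\vt^\dagger$ be the completion with $f_{\vt^\dagger}=f_t$. It is a candidate for large $n$, because $t\to0$. By Lemma~\ref{le:reduce}(b), \eqref{eq:hess} and the definition of $\mathcal A$,
\[
\ell(\vt^\dagger)-\ell(\vt^*)\ge c\epsilon\log p-C\sqrt{\log p}.
\]
This candidate has a bounded number of additional parameters. Its weights are bounded below, and its non-zero means are at least $ct$ in absolute value. So $\pen(\vt^\dagger)\le Cn\lambda_n/t$ by \eqref{eq:v}. Altogether,
\[
\text{LPBIC}(\vt^\dagger)-\text{LPBIC}(\vt)\ge\big(c\epsilon-Cc_2\epsilon^{-1/(4r)}\big)\log p-C\log n .
\]
For small $c_2$ and large $\alpha_0$ the right side exceeds $1$. This contradicts the choice of $\vt$.

\paragraph{Part b.}
Let $\vt$ be any correct candidate. By \eqref{eq:v}, each bracket in \eqref{eq:pen} is at least $2\sqrt{\psi_-}-1>0$. Since $N_0\ge1$, we have $\pen(\vt)\ge cn\lambda_n$.

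Add a component with mean zero, the same covariance and weight $\epsilon$, and multiply the other weights by $1-\epsilon$. As $\epsilon\downarrow0$, the likelihood and the original $v_{gj}$ converge to their values at $\vt$; for the Fisher information this follows by dominated convergence. The count $\tilde\rho$ increases by one, and $1/G_0$ in \eqref{eq:pen} becomes $1/(G_0+1)$. The change in the LPBIC therefore tends to
\[
\frac{\pen(\vt)}{G_0+1}-\log n\ge(cC_2-1)\log n .
\]
For large $C_2$ this exceeds $1$, so $\vt$ is not a maximizer. \qed

\end{document}
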